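# SHARP LIMITS FOR ALL-AT-ONCE PRECONDITIONERS WITH LIMITED OBSERVATION AND INEXACT TIME-EVOLUTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the state of a parabolic control problem is observed only at the final time or only on a subdomain, the all-at-once system has a singular leading block. A common preconditioner fills this block with positive diagonal entries and uses inexact time-evolutions. We determine how well this can work for distributed control of the heat equation on a cube, with $N$ backward Euler steps, regularization parameter $\beta$ and a sufficiently fine mesh. Inexactness is modelled in the worst case: one preconditioner must serve all spatial operators within relative distance $\rho$ of a reference operator, and $\kappa$ is the condition number of the union of the resulting spectra.

Suppose that the distance is measured in the sense of Braess and Peisker, the state block is diagonal, and the rest of the preconditioner is any positive definite matrix. Then the best $\kappa$ has order $1+\rho\beta^{-1/2}$ for observation on a subdomain at all times. It has order $1+\rho\sqrt{\log(2+\beta N)}$ for observation on the whole domain at the final time, where a constant filling can only reach $1+\rho N/\sqrt{1+\beta N}$. If only spectral equivalence is assumed, the optimum for the subdomain problem over all positive definite preconditioners has order $1+\rho\beta^{-1/4}$.

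**AMS subject classifications.** Primary 65F08, 65F10. Secondary 49M41, 65M22.

**Key words.** PDE-constrained optimization, Saddle point systems, Limited observation, Inexact preconditioning, Lower bounds

## 1. Introduction

All-at-once methods for the control of a time-dependent PDE collect the state $y$, the control $u$ and the adjoint $p$ at every time-step into one saddle point system. Stoll and Wathen [13] study this approach for the heat equation. They consider a functional $J_1$ that observes $y$ on $\Omega_1\subseteq\Omega$ at the final time, and a functional $J_2$ that observes it there at all times. They apply MINRES with a preconditioner of the form

$$\operatorname{blkdiag}\big(\hat{\mathcal M},\ \beta\tau\mathcal M,\ \hat{\mathcal K}\hat{\mathcal M}_S^{-1}\hat{\mathcal K}^T\big).\tag{1.1}$$

Two devices make it practical. The singular observation matrix is replaced by positive diagonal matrices $\hat{\mathcal M}$ and $\hat{\mathcal M}_S$, in which unobserved time-steps receive a constant weight. The evolution $\hat{\mathcal K}^{-1}$ uses a single multigrid cycle per step. We show that the two devices are in conflict, and we determine the size of the conflict up to constant factors.

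For $J_2$ with $\Omega_1=\Omega$, Pearson, Stoll and Wathen [11] removed the dependence on $\beta$ by changing the last block of (1.1). One might hope that a good enough last block does the same when the observation is limited. Pearson, Porcelli and Stoll [10] point out that the effect of perturbing a singular mass matrix is hard to estimate, and they turn to a triangular preconditioner instead. Robust block-diagonal preconditioners for limited observation are given by Mardal, Nielsen and Nordaas [8] and by Beigl, Sogn and Zulehner [1], but their state blocks contain the square of the PDE operator. Zulehner [14] characterizes robust block-diagonal preconditioners for a single, exactly known system. We know of no earlier lower bound for inexact evolutions that covers every Schur complement approximation.

For a diagonal state block and relative solver error $\rho$, in the model of Section 2, we prove that the optimal condition number on fine meshes has order $1+\rho\sqrt\Theta$, with $\Theta$ as follows.

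| | $\Omega_1=\Omega$ | $\Omega_1\subsetneq\Omega$ |
|---|---|---|
| $J_2$ | $1$ | $1/\beta$ |
| $J_1$ | $\log(2+\beta N)$ | $\log(2+\beta N)/\beta$ |
| $J_1$, constant filling | $N^2/(1+\beta N)$ | $N^2/(1+\beta N)+1/\beta$ |

Every obstruction disappears as $\rho\to0$, so an analysis with exact solves cannot see it. For $J_2$ on a subdomain and fixed $\rho$, the optimum is attained by (1.1) with a suitable filling. No other Schur complement approximation can therefore improve its order in $\beta$. For $J_1$ on the whole domain, a graded filling reduces the dependence on $N$ from at least $\sqrt N$ to at most $\log N$, at the same cost per iteration.

Section 2 sets up the problem and states the results. The preconditioners are constructed in Section 3, and Section 4 gives the matching lower bounds for diagonal state blocks. In Section 5 we drop all restrictions on the preconditioner for $J_2$ on a subdomain, assuming only spectral equivalence.

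## 2. The problem and its discretization

### 2.1. The all-at-once system

Let $\Omega=(0,1)^d$ with $d\le3$, let the final time be $1$, and let $0<\beta\le1$. The state equation is $y_t-\Delta y=u$ with zero initial and Dirichlet data. We take $N$ backward Euler steps of length $\tau=1/N$, and $Q1$ elements with lumped mass matrix $h^dI$ on a uniform mesh. We write

$$(v,w)=h^dv^Tw,\qquad \langle y,z\rangle=\tau\sum_{k=1}^N(y_k,z_k),$$

with norms $\|\cdot\|_h$ and $\|\cdot\|$. The symbol $|v|$ denotes the entrywise modulus.

Let $K_0\succeq I$ be the stiffness matrix divided by $h^d$. We use two standard facts about it.

- Its eigenvectors are sampled products of sines, and the eigenvalue of each fixed mode converges to that of $-\Delta$.
- It is a consistent nearest-neighbour stencil. Thus, for $\Phi\in C_c^\infty(\Omega)$ and fixed $j$, we have $K_0^j\Phi=(-\Delta)^j\Phi+O(h^2)$ at the nodes.

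Put $(\partial y)_k=(y_k-y_{k-1})/\tau$ with $y_0=0$. Spatial matrices act on each time level, and a sequence $(v_k)$ of scalars acts by multiplying level $k$ by $v_k$. For a symmetric positive definite $K$, set $\mathcal K=\partial+K$, and write $\mathcal K_0=\partial+K_0$. With the rectangle rule in time, the optimality system has the matrix

$$\mathcal A(K)=\begin{bmatrix}Q&0&-\mathcal K^T\\0&\beta I&I\\-\mathcal K&I&0\end{bmatrix},\qquad 
Q=\begin{cases}\operatorname{blkdiag}(0,\dots,0,N\Pi)&\text{for }J_1,\\ \operatorname{blkdiag}(\Pi,\dots,\Pi)&\text{for }J_2.\end{cases}\tag{2.1}$$

Here $\Pi$ is the scaled lumped mass matrix of $\Omega_1$, so it is diagonal and $0\preceq\Pi\preceq I$. We distinguish two cases.

- In the *full case*, $\Pi=I$, and we put $\theta=1$.
- In the *subset case*, $\Pi=1$ on a fixed open cube $D_1\subset\Omega$ and $\Pi=0$ on a fixed open cube $D_0\subset\Omega$, and we put $\theta=\beta$.

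The constants in $\lesssim$ and $\asymp$, and those called $c$ or $C$, depend only on $d$, $D_0$ and $D_1$. For matrices, $\lesssim$ refers to the semidefinite order.

Since $\partial+\partial^T$ is positive semidefinite and commutes with $K$,

$$\mathcal K^T\mathcal K\succeq\partial^T\partial+K^2,\qquad \mathcal K\mathcal K^T\succeq K^2,\qquad\langle Ky,y\rangle\le\langle\mathcal Ky,y\rangle.\tag{2.2}$$

Summing over the time-steps and using $\|(I+\tau K)^{-1}\|\le1$ gives

$$\|y\|\le\max_k\|y_k\|_h\le\|\partial y\|,\qquad \|p\|\le\max_k\|p_k\|_h\le\tau\sum_k\|(\mathcal K^Tp)_k\|_h.\tag{2.3}$$

### 2.2. Approximating the time-step

The preconditioner (1.1) sees the step matrix $L=I+\tau K$ only through an approximation $\hat L$. An analysis that uses only the accuracy of $\hat L$ must hold for every $L$ compatible with that accuracy. We therefore fix $\hat L=I+\tau K_0$ and $0<\rho\le\frac12$, and let the symmetric matrix $K=K_0+E$ range over one of the families

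$$\mathcal E_\rho=\{K:\ -\rho K_0\preceq E\preceq\rho K_0\},\qquad \mathcal B_\rho=\{K:\ \|EK_0^{-1}\|\le\rho\}.$$

On $\mathcal E_\rho$, the iteration matrix $I-\hat L^{-1}L$ has energy norm at most $\rho$. On $\mathcal B_\rho$, its Euclidean norm is also at most $\rho$. The latter is the kind of condition under which Braess and Peisker [2] showed that an approximation may be squared. We have $\mathcal B_\rho\subset\mathcal E_\rho$, because $K_0^{-1/2}EK_0^{-1/2}$ is symmetric and similar to $EK_0^{-1}$.

These errors leave the time derivative intact. Our lower bounds hold a fortiori under weaker assumptions on $\hat L$. The upper bounds are for these families, and we do not assert that a particular multigrid code belongs to them.

A preconditioner $\mathcal P$ may depend on everything except $E$. For a family $\mathcal F$, define

$$\Sigma(\mathcal P,\mathcal F)=\bigcup_{K\in\mathcal F}\sigma\big(\mathcal P^{-1}\mathcal A(K)\big),\qquad 
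\kappa(\mathcal P,\mathcal F)=\frac{\max_{\lambda\in\Sigma}|\lambda|}{\min_{\lambda\in\Sigma}|\lambda|}.$$

If $\mathcal P$ is symmetric positive definite, a Chebyshev polynomial in $\lambda^2$ gives a polynomial $\pi$ of degree $2j$ with

$$\pi(0)=1,\qquad\max_\Sigma|\pi|\le2\Big(\frac{\kappa-1}{\kappa+1}\Big)^j.\tag{2.4}$$

This is the usual MINRES bound [6].

In the positive definite case, some individual member of $\mathcal F$ has condition number at least $\sqrt\kappa$. Indeed, all the matrices $\mathcal A(K)$ agree on vectors $(0,u,0)$. Hence the smallest eigenvalue modulus for one $K$ cannot exceed the largest for another.

### 2.3. The results

We say that $\mathcal P$ has a *diagonal state block* if $\mathcal P=\operatorname{blkdiag}(W,\mathcal S)$ is symmetric positive definite and $W=\operatorname{blkdiag}(W_1,\dots,W_N)$ is diagonal. The block $\mathcal S$ acts on $(u,p)$ and is otherwise arbitrary. The *filling is constant* if $W_1=\dots=W_{N-1}$, as in all the choices for $J_1$ in [13].

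**Theorem 2.1.** *Let $h$ be sufficiently small, depending on $\beta$ and $N$. The infimum of $\kappa(\mathcal P,\mathcal B_\rho)$ over preconditioners with a diagonal state block is $\asymp1+\rho\sqrt\Theta$, where*

1. *$\Theta=1/\theta$ for $J_2$;*
2. *$\Theta=\log(2+\beta N)/\theta$ for $J_1$;*
3. *$\Theta=N^2/(1+\beta N)+1/\theta$ for $J_1$ if the filling is required to be constant.*

*In the full case, the lower bounds already hold for the two-element family $\{K_0,(1+\rho)K_0\}$.*

**Theorem 2.2.** *Consider $J_2$, and let $h$ be sufficiently small, depending on $\beta$ and $N$. The infimum of $\kappa(\mathcal P,\mathcal E_\rho)$ over all symmetric positive definite $\mathcal P$ is $\asymp1+\rho\,\theta^{-1/4}$.*

*In the subset case there is also a constant $\beta_0>0$ such that, for $\beta\le\beta_0$, every nonsingular $\mathcal P$ and every polynomial $\pi$ of degree $k$ with $\pi(0)=1$ satisfy*

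$$\max_{\Sigma(\mathcal P,\mathcal E_\rho)}|\pi|\ \ge\ \exp\big(-Ck\beta^{1/4}/\rho\big).\tag{2.5}$$

The upper bounds in both theorems hold for every $h$, and their proofs apply to any symmetric positive definite $K_0$.

Theorem 2.1 concerns eigenvalue bounds. It does not exclude faster MINRES convergence through clustering. Estimate (2.5) does account for clustering, and it covers triangular and constraint preconditioners. Proposition 5.2 extends it to adaptive methods, asymptotically and on a union of cubes.

## 3. Preconditioning

For a positive definite candidate $V$ for the state block, put

$$H_K=Q+\beta\mathcal K^T\mathcal K,\qquad S_K=\mathcal KV^{-1}\mathcal K^T+\beta^{-1}I.$$

All our choices will satisfy

$$Q\preceq V\lesssim H_K\qquad\text{for all }K\in\mathcal F.\tag{3.1}$$

The first lemma is an instance of Brezzi's theory [3].

**Lemma 3.1.** *If (3.1) holds and $S\lesssim S_K\lesssim\Gamma S$ on $\mathcal F$, with $\Gamma\ge1$, then $\mathcal P=\operatorname{blkdiag}(V,\beta I,S)$ has $\kappa(\mathcal P,\mathcal F)\lesssim\sqrt\Gamma$.*

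*Proof.* We have

$$\mathcal P^{-1/2}\mathcal A(K)\mathcal P^{-1/2}=\begin{bmatrix}A&B^T\\B&0\end{bmatrix},\qquad0\preceq A\preceq I,\quad I\lesssim BB^T\lesssim\Gamma I.$$

The norm of this matrix is therefore $\lesssim\sqrt\Gamma$. The kernel of $B$ corresponds to $u=\mathcal Ky$, so (3.1) gives $A\gtrsim I$ on that kernel.

Suppose $Ax+B^Tp=f$ and $Bx=g$. Split $x=x_0+x_1$ with $x_0\in\ker B$ and $x_1\perp\ker B$. We obtain in turn $\|x_1\|\lesssim\|g\|$, then $\|x_0\|\lesssim\|f\|+\|x_1\|$, and then $\|p\|\lesssim\|f\|+\|x\|$. Thus the inverse is bounded. ∎

**Lemma 3.2.** *Assume (3.1). Let $R\succeq0$ be independent of $E$, and suppose that $EV^{-1}E\preceq\rho^2R$ and $R\lesssim\Theta S_K$ on $\mathcal F$. Then Lemma 3.1 applies with*

$$\Gamma=1+\rho^2\Theta,\qquad S=\Gamma^{-1}(S_{K_0}+\rho^2R).$$

*Proof.* The triangle inequality gives $S_K\preceq2S_{K_0}+2\rho^2R$ and $S_{K_0}\preceq2S_K+2\rho^2R$. Hence $S_K\preceq2\Gamma S$ and $\Gamma S\preceq2S_K+3\rho^2R\lesssim\Gamma S_K$. ∎

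For Theorem 2.1 we take $V=Q+v$, with positive scalar weights $v_k$, and $R=v^{-1}K_0^2$. On $\mathcal B_\rho$ we have $E^2\preceq\rho^2K_0^2$ and $K_0^2\preceq4K^2$. It therefore suffices to check (3.1) and

$$\langle v^{-1}Kp,Kp\rangle\lesssim\Theta\,\langle S_Kp,p\rangle.\tag{3.2}$$

Throughout this section $f=\mathcal K^Tp$ and $p_{N+1}=0$, so that

$$f_k=(p_k-p_{k+1})/\tau+Kp_k,\qquad\langle S_Kp,p\rangle=\langle V^{-1}f,f\rangle+\|p\|^2/\beta.$$

### 3.1. The $J_1$ case

Let $s_k=(N-k)\tau$ be the remaining time. Our graded filling is

$$v_k=\frac{\theta}{\ell\,\omega_k},\qquad\omega_k=\tau+s_k+\frac{s_k^2}{\beta},\qquad\ell=\tau\sum_{k=1}^N\frac1{\omega_k}.\tag{3.3}$$

Here $\ell=\sum_{i=0}^{N-1}(1+i+i^2/(\beta N))^{-1}$. Splitting the sum at $i=\beta N$ gives $1\le\ell\le3+\log(1+\beta N)$.

We first check (3.1). In the subset case $\tau\sum_kv_k=\beta$, so it follows from (2.2) and (2.3). In the full case, $(y_N-y_k)/s_k$ is the mean of the last $N-k$ entries of $\partial y$. Hardy's inequality [7, Theorem 326] says that the sequence of running means has at most twice the $\ell^2$ norm of the original sequence. Consequently

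$$\langle vy,y\rangle\le2\|y_N\|_h^2+2\beta\tau\sum_{k<N}\frac{\|y_k-y_N\|_h^2}{s_k^2}\le2\|y_N\|_h^2+8\beta\|\partial y\|^2\le8\langle H_Ky,y\rangle.$$

For (3.2) we need two weighted estimates. The identity $(\mathcal K^T(sp))_k=s_kf_k+p_{k+1}$ and (2.2) give the first,

$$\|sKp\|\le\|sf\|+\|p\|.$$

For the second, put $r_k=s_k+\tau$ and test $f$ against $rKp$. We use

$$(p_k-p_{k+1},Kp_k)\ge\tfrac12(Kp_k,p_k)-\tfrac12(Kp_{k+1},p_{k+1})$$

and sum by parts. This gives $\langle rKp,Kp\rangle\le\langle rf,Kp\rangle+\frac12\langle Kp,p\rangle$, and hence

$$\langle rKp,Kp\rangle\le\langle rf,f\rangle+\langle Kp,p\rangle.$$

By (2.2) and (2.3), $\langle Kp,p\rangle\le\langle f,p\rangle\le(\tau\sum_k\|f_k\|_h)^2$. Since $\omega=r+s^2/\beta$, we conclude that

$$\langle\omega Kp,Kp\rangle\le2\langle\omega f,f\rangle+\frac2\beta\|p\|^2+\Big(\tau\sum_k\|f_k\|_h\Big)^2.$$

Now $V\preceq\bar v$, where $\bar v_k=N\delta_{kN}+1/(\ell\omega_k)$. These weights satisfy $\omega_k\bar v_k\le2$ and $\tau\sum_k\bar v_k=2$. Thus

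$$\langle\omega f,f\rangle\le2\langle V^{-1}f,f\rangle,\qquad\Big(\tau\sum_k\|f_k\|_h\Big)^2\le2\langle V^{-1}f,f\rangle.\tag{3.4}$$

It follows that $\langle\omega Kp,Kp\rangle\le6\langle S_Kp,p\rangle$. This is (3.2) with $\Theta=\ell/\theta$.

For a constant filling we take $v_k=\beta$ for $k<N$ and $v_N=\theta N$. Then (3.1) follows from (2.2) and (2.3), and $V\preceq2NI$. The levels $k<N$ in (3.2) can be bounded in two ways. One uses $\|Kp\|\le\|f\|$, and the other uses $Kp=f-\partial^Tp$ with $\|\partial\|\le2N$. Together they give

$$\frac\tau\beta\sum_{k<N}\|Kp_k\|_h^2\le\min\Big\{\frac{2N}\beta,\ 8N^2\Big\}\langle S_Kp,p\rangle.$$

Since $\|Kp_N\|_h\le\|f_N\|_h$, the last level contributes at most $(2/\theta)\langle V^{-1}f,f\rangle$. This proves (3.2) with $\Theta=N^2/(1+\beta N)+1/\theta$.

### 3.2. The $J_2$ case

Here $\theta I\preceq H_K$, so $V=Q+\theta I$ satisfies (3.1). Since $V\preceq2I$, (2.2) gives $S_K\succeq K^2/2$. This is (3.2) with $\Theta=1/\theta$, and it completes the upper bounds in Theorem 2.1.

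For $\mathcal E_\rho$ we take

$$V=Q+\sqrt{\beta\theta}\,K_0,\qquad R=K_0/\sqrt{\beta\theta}.$$

In the full case this is the state block of Schöberl and Zulehner [12] at each time level. Condition (3.1) follows from

$$\sqrt{\beta\theta}\,\langle K_0y,y\rangle\le2\sqrt{\beta\theta}\,\|\mathcal Ky\|\,\|y\|\le\beta\|\mathcal Ky\|^2+\theta\|y\|^2.$$

We have $EV^{-1}E\preceq\rho^2R$ because $EK_0^{-1}E\preceq\rho^2K_0$. Finally, with $x=\langle K_0p,p\rangle$ and $q=\langle S_Kp,p\rangle$,

$$x^2\le4\langle f,p\rangle^2\le4q\langle Vp,p\rangle\le4q\big(\beta q+\sqrt\beta\,x\big).$$

Hence $x\le5\sqrt\beta\,q$, and Lemma 3.2 applies with $\Theta=\theta^{-1/2}$. This is the upper bound in Theorem 2.2.

### 3.3. One forward and one backward sweep

The matrix $S$ of Lemma 3.2 establishes sharpness, and we make no claim about the cost of inverting it. The following versions cost the same as (1.1), since $\mathcal K_0^{-1}$ is the inexact evolution.

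**Corollary 3.3.** *For $J_2$ in the subset case,*

$$\mathcal P=\operatorname{blkdiag}(Q+\beta I,\ \beta I,\ \mathcal K_0\mathcal K_0^T)\quad\text{has}\quad\kappa(\mathcal P,\mathcal B_\rho)\lesssim\beta^{-1/2}.$$

*For $J_1$ in the full case, with $V=Q+v$ from (3.3) and $\Gamma=1+\rho^2\ell$,*

$$\mathcal P=\operatorname{blkdiag}(V,\ \beta I,\ \Gamma^{-1}\mathcal K_0V^{-1}\mathcal K_0^T)\quad\text{has}\quad\kappa(\mathcal P,\mathcal B_\rho)\lesssim\Gamma\beta^{-1/2}.$$

*Proof.* By (2.2), $\|Ep\|\le\rho\|\mathcal K_0^Tp\|$, so $\mathcal K\mathcal K^T\asymp\mathcal K_0\mathcal K_0^T$. In the first case $\beta I\preceq V\preceq2I$, and (2.3) gives

$$\mathcal K_0\mathcal K_0^T\lesssim S_K\lesssim\beta^{-1}\mathcal K_0\mathcal K_0^T.$$

In the second case, the proof of Lemma 3.2 gives $\Gamma^{-1}S_{K_0}\lesssim S_K\lesssim\Gamma S_{K_0}$. By (2.3) and (3.4),

$$\mathcal K_0V^{-1}\mathcal K_0^T\preceq S_{K_0}\preceq(1+2/\beta)\,\mathcal K_0V^{-1}\mathcal K_0^T.$$

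Lemma 3.1 now applies in both cases. ∎

## 4. Eigenvalue analysis for diagonal state blocks

### 4.1. Two conditions on the state block

Let $\mathcal P=\operatorname{blkdiag}(W,\mathcal S)$ be symmetric positive definite, and let $K_0\in\mathcal F$. Take the smallest enclosure

$$\Sigma(\mathcal P,\mathcal F)\subset[-a_-,-b_-]\cup[b_+,a_+]$$

with $a_\pm,b_\pm>0$, and put

$$\chi=\frac{a_-+a_+}{2\sqrt{b_-b_+}},\qquad V=b_+W.$$

Then $1\le\chi\le\kappa$. We prove the lower bounds for $\chi$, which is slightly stronger than proving them for $\kappa$.

Call $p$ *admissible* if $\mathcal K_0^Tp=Qz$ for some $z$, and in that case set

$$\mathcal N(p)=\langle Qz,z\rangle+\|p\|^2/\beta.$$

The next lemma eliminates the unknown block $\mathcal S$.

**Lemma 4.1.** *We have $V\preceq H_{K_0}$. Moreover, for every $K_0+E\in\mathcal F$ and every admissible $p$,*

$$\langle V^{-1}Ep,Ep\rangle\le4\chi^2\mathcal N(p).\tag{4.1}$$

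*Proof.* Write $\mathcal A_0=\mathcal A(K_0)$. The enclosure gives

$$-b_-^{-1}\mathcal P^{-1}\preceq\mathcal A_0^{-1}\preceq b_+^{-1}\mathcal P^{-1}.$$

The $(1,1)$ block of $\mathcal A_0^{-1}$ is $H_{K_0}^{-1}$. Hence $H_{K_0}^{-1}\preceq V^{-1}$, which is the first claim.

Both $\mathcal A_0$ and $\mathcal A(K_0+E)$ lie between $-a_-\mathcal P$ and $a_+\mathcal P$. Their difference maps $(y,0,0)$ to $F=(0,0,-Ey)$. Therefore

$$\langle\mathcal P^{-1}F,F\rangle\le(a_-+a_+)^2\langle Wy,y\rangle.$$

Let $(y',u',p')=\mathcal A_0^{-1}F$, so that

$$Qy'=\mathcal K_0^Tp',\qquad p'=-\beta u',\qquad Ey=\mathcal K_0y'-u'.$$

These equations give

$$\langle Qy',y'\rangle+\beta\|u'\|^2=-\langle\mathcal A_0^{-1}F,F\rangle\le4\chi^2\langle Vy,y\rangle.$$

For admissible $p$, the Cauchy–Schwarz inequality now yields

$$\langle Ey,p\rangle=\langle y',Qz\rangle-\langle u',p\rangle\le2\chi\langle Vy,y\rangle^{1/2}\mathcal N(p)^{1/2}.$$

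Choosing $y=V^{-1}Ep$ proves (4.1). ∎

Thus the cost functional bounds the state block from above, while the solver error bounds it from below. A diagonal matrix cannot tell a smooth vector from an oscillatory one of the same modulus, and this sets the two bounds against each other.

Precisely, let $V$ be diagonal, let $K_0+E_i\in\mathcal F$, and let the $p^i$ be admissible. The Cauchy–Schwarz inequality and Lemma 4.1 give, with the maximum taken entrywise,

$$\Big\langle|y|,\ \max_i|E_ip^i|\Big\rangle^2\le\langle Vy,y\rangle\sum_i\langle V^{-1}E_ip^i,E_ip^i\rangle\le4\chi^2\langle H_{K_0}y,y\rangle\sum_i\mathcal N(p^i).\tag{4.2}$$

### 4.2. Test vectors

In the full case, let $\phi\ge0$ be the normalized sample of $\prod_i\sin(\pi x_i)$. In the subset case, let it be the normalized sample of a fixed nonzero, nonnegative function in $C_c^\infty(D_0)$. In both cases $\|K_0\phi\|_h\lesssim1$, and for either functional

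$$y^*_k=k\tau\phi\quad\text{satisfies}\quad\langle H_{K_0}y^*,y^*\rangle\lesssim\theta.\tag{4.3}$$

**Lemma 4.2.** *Let $\Lambda\ge1$. For sufficiently small $h$ there are a unit vector $\psi$ and a matrix $E$ with $K_0+E\in\mathcal B_\rho$ such that*

$$(K_0^j\psi,\psi)\asymp\Lambda^j\qquad(j=-1,1,2),\tag{4.4}$$

$$\big(|E\hat L^{-j}\psi|,\phi\big)\gtrsim\rho\Lambda(1+C\tau\Lambda)^{-j}\qquad(j\ge0).\tag{4.5}$$

*In the full case $E=\rho K_0$. In the subset case $\psi$ and $K_0\psi$ are supported in $D_1$.*

*Proof.* In the full case, normalize the sample of $\sin(m\pi x_1)\prod_{i\ge2}\sin(\pi x_i)$ with $m=\lceil\sqrt\Lambda\,\rceil$. This is an eigenvector with eigenvalue $\asymp\Lambda$, and $(|\psi|,\phi)\gtrsim1$. Both claims follow.

In the subset case, fix a nonzero $\Phi\in C_c^\infty(D_1)$. Contract it about the centre of $D_1$ by the factor $\Lambda^{-1/2}$ to obtain $\Phi_\Lambda$, and put $\psi=K_0\Phi_\Lambda/\|K_0\Phi_\Lambda\|_h$. By consistency, $(K_0^j\Phi_\Lambda,\Phi_\Lambda)\to c_j\Lambda^{j-d/2}$ with $c_j>0$. This gives (4.4).

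Next let $e=\xi^{-2}K_0(\phi\cos\xi x_1)$. As $h\to0$ it approaches $\phi\cos\xi x_1+O(1/\xi)$. If we take first $\xi$ large and then $h$ small, $e$ is supported in $D_0$ and

$$\|e\|_h\le1,\qquad(|e|,\phi)\gtrsim1,\qquad\|K_0\psi\|_h\,\|K_0^{-1}e\|_h\le1.$$

Define the symmetric matrix $E$ by

$$Ew=\tfrac\rho2\big[(K_0\psi,w)\,e+(e,w)\,K_0\psi\big].$$

Then $\|EK_0^{-1}\|\le\rho$. The second term vanishes on $D_0$, so

$$(|E\hat L^{-j}\psi|,\phi)=\tfrac\rho2(|e|,\phi)\,(K_0\psi,\hat L^{-j}\psi).$$

The function $\lambda\mapsto(1+\tau\lambda)^{-j}$ is convex, so Jensen's inequality in the eigenbasis of $K_0$ gives

$$(K_0\psi,\hat L^{-j}\psi)\ge(K_0\psi,\psi)\Big(1+\tau\frac{(K_0^2\psi,\psi)}{(K_0\psi,\psi)}\Big)^{-j}.$$

Together with (4.4), this proves (4.5). ∎

For given $\beta$ and $N$ we use only finitely many values of $\Lambda$, so one threshold for $h$ suffices.

### 4.3. The $J_1$ case

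Given $\Lambda$, put $p_k=\hat L^{-j}\psi$ with $j=N+1-k$. Then $\mathcal K_0^Tp=(0,\dots,0,N\psi)$, so $p$ is admissible. Since $\tau\sum_{j\ge1}(1+\tau\lambda)^{-2j}\le1/(2\lambda)$, (4.4) gives

$$\mathcal N(p)\lesssim1+\frac1{\beta\Lambda}.\tag{4.6}$$

*The last time-step.* Take $\Lambda=N+1/\beta$, so that $\mathcal N(p)\lesssim1$. By (4.5), the level $j=1$ contributes at least $c\rho$ to $\langle y^*,|Ep|\rangle$. Then (4.2) and (4.3) give

$$\chi^2\gtrsim\rho^2/\theta.\tag{4.7}$$

*All time scales.* Suppose $\beta N\ge4$, and let $m=\lfloor\log_2(\beta N/2)\rfloor$. For $0\le i<m$, construct $p^i$ and $E_i$ from $\Lambda_i=N/2^i$. Since $\Lambda_i\ge1/\beta$, we have $\mathcal N(p^i)\lesssim1$.

On the window $2^i\le j<2^{i+1}$ we have $y_k^*\ge\phi/2$ and $(1+C\tau\Lambda_i)^{-j}\ge e^{-2C}$. By (4.5), this window contributes at least $c\rho\,\tau2^i\Lambda_i=c\rho$ to the inner product in (4.2). The $m$ windows are disjoint, so

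$$(\rho m)^2\lesssim\chi^2\,\theta\,m.$$

Combining this with (4.7), which covers $\beta N<4$, we get $\chi^2\gtrsim\rho^2\log(2+\beta N)/\theta$.

*A constant filling.* Let $N\ge2$ and $V_1=\dots=V_{N-1}$. Test $V\preceq H_{K_0}$ with $y_k=\sin(\pi k\tau)\phi$, which vanishes at the final time. This gives $(V_1\phi,\phi)\lesssim\beta$.

Now take $\Lambda=N$ and keep only the level $k=N-1$ in (4.1). By (4.5) and (4.6),

$$\chi^2\Big(1+\frac1{\beta N}\Big)\gtrsim\tau(V_1^{-1}Ep_{N-1},Ep_{N-1})\ge\tau\frac{(|Ep_{N-1}|,\phi)^2}{(V_1\phi,\phi)}\gtrsim\frac{\rho^2N}\beta.$$

Hence $\chi^2\gtrsim\rho^2N^2/(1+\beta N)$. For $N=1$ this holds trivially. With (4.7) and $\chi\ge1$, parts 2 and 3 of Theorem 2.1 follow. In the full case we have used only $E=\rho K_0$.

### 4.4. The $J_2$ case

In the full case, $\chi\ge1$ is enough. In the subset case, take $\Lambda=N+1/\beta$ and $p_k=\psi$ for all $k$. The vector

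$$(\mathcal K_0^Tp)_k=K_0\psi+N\delta_{kN}\psi$$

is supported in $D_1$. Thus $p$ is admissible, and $\mathcal N(p)\lesssim\Lambda^2+N+1/\beta\lesssim\Lambda^2$. By (4.5) with $j=0$, we have $\langle y^*,|Ep|\rangle\gtrsim\rho\Lambda$. Then (4.2) and (4.3) give $\chi^2\gtrsim\rho^2/\beta$. This completes the proof of Theorem 2.1. ∎

The restriction on the state block is needed. The choice $V=H_{K_0}$, $S=\beta^{-1}I$ of [1, 8] satisfies Lemma 3.1 on $\mathcal B_\rho$ with $\Gamma=1$, because $\mathcal K^T\mathcal K\asymp\mathcal K_0^T\mathcal K_0$ there.

## 5. The subset case with an arbitrary preconditioner

Under spectral equivalence alone, no choice of blocks avoids the loss. The reason is that the solution, as a function of the solver error, has a complex pole close to the origin. In this section we consider $J_2$ in the subset case. We extend (2.1) to complex symmetric $K$, with transposes rather than conjugate transposes.

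**Lemma 5.1.** *There is a constant $\beta_0>0$ with the following property. For $\beta\le\beta_0$ and sufficiently small $h$, there are a matrix $E$ with $K_0\pm E\in\mathcal E_\rho$ and a number $z\in\mathbb C$ such that $\rho|z|\le C\beta^{1/4}<1$ and $\mathcal A(K_0+zE)$ is singular.*

*Proof.* Take $\psi$ from Lemma 4.2 with $\Lambda=\eta\beta^{-1/2}$. The constant $\eta>0$ is chosen below, and $\beta_0\le\eta^2$ ensures $\Lambda\ge1$. Put

$$Fw=(\psi,w)\phi+(\phi,w)\psi.$$

By (4.4), $\|K_0^{-1/2}FK_0^{-1/2}\|\lesssim\Lambda^{-1/2}$. Hence $E=c\rho\sqrt\Lambda\,F$ satisfies $K_0\pm E\in\mathcal E_\rho$ for a suitable $c$. It is enough to find $|\zeta|\lesssim1$ for which $\mathcal A(K_0+\zeta F)$ is singular.

Eliminating $u$ and $p$ leaves the matrix $Q+\beta(\mathcal K_0+\zeta F)^T(\mathcal K_0+\zeta F)$. After multiplication on both sides by $H_{K_0}^{-1/2}$, it becomes

$$T(\zeta)=I+\zeta G+\zeta^2(G_\phi+G_\psi),$$

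where the three coefficients are real and symmetric. To describe them, let $\langle H_{K_0}y,y\rangle=1$, $a_k=(\phi,y_k)$ and $b_k=(\psi,y_k)$. Since $\phi\perp\psi$, the quadratic forms of $G$, $G_\phi$ and $G_\psi$ at the unit vector $H_{K_0}^{1/2}y$ are

$$2\beta\langle\mathcal K_0y,Fy\rangle,\qquad\beta\|a\|^2,\qquad\beta\|b\|^2.$$

Here scalar sequences also carry the weight $\tau$.

*The matrices $G$ and $G_\psi$ are small.* Because $\psi$ and $K_0\psi$ are supported in $D_1$, we have $\|b\|\le1$, and the sequence $(K_0\psi,y_k)$ has norm $\lesssim\Lambda$. In particular $\|G_\psi\|\le\beta$. By (2.2) and (2.3),

$$\|\partial a\|,\ \|\partial b\|,\ \max_k\|y_k\|_h\le\beta^{-1/2},\qquad b_N^2\le2\langle\partial b,b\rangle\le2\beta^{-1/2}.$$

Summation by parts, with $a_0=b_0=0$, gives

$$\langle\mathcal K_0y,Fy\rangle=a_Nb_N+\tau\sum_k\Big[(\partial a)_k(b_k-b_{k-1})+(K_0\phi,y_k)b_k+(K_0\psi,y_k)a_k\Big].$$

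The four terms are bounded by constant multiples of $\beta^{-3/4}$, $\beta^{-1/2}$, $\beta^{-1/2}$ and $\Lambda\beta^{-1/2}$. Thus $\|G\|\lesssim\beta^{1/4}+\eta$.

*The spectrum of $G_\phi$ has a gap.* By (4.3), the largest eigenvalue $\lambda_*$ of $G_\phi\succeq0$ is at least a constant $c_0>0$. Since $H_{K_0}\succeq\beta\partial^T\partial$, and regarding $\partial$ as an $N\times N$ matrix,

$$\operatorname{tr}G_\phi\le\operatorname{tr}(\partial^T\partial)^{-1}=\tau^2N(N+1)/2\le1.$$

So at most $4/c_0$ eigenvalues exceed $c_0/4$. Some $\nu\in[c_0/2,c_0]$ therefore has distance at least $c_1>0$ from the spectrum, where $c_1$ depends only on $c_0$. In particular $\nu<\lambda_*\le1$.

*Conclusion.* On the circle $|\zeta|=\nu^{-1/2}$, every singular value of $I+\zeta^2G_\phi$ is at least $c_1$. Inside the circle, this matrix is singular at $\zeta=i\lambda_*^{-1/2}$. Choose $\eta$ and then $\beta_0$ so small that $\|\zeta G+\zeta^2G_\psi\|<c_1$ on the circle. The linear homotopy from $I+\zeta^2G_\phi$ to $T(\zeta)$ is then nonsingular there. By the argument principle, $\det T$ has a zero inside the circle. Decreasing $\beta_0$ once more gives $C\beta^{1/4}<1$. ∎

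*Proof of Theorem 2.2.* Take $E$ and $z$ from Lemma 5.1, and put

$$X(t)=\pi\big(\mathcal P^{-1}\mathcal A(K_0+tE)\big).$$

Let $n$ be the order of $X$, and let $\mu$ be the left side of (2.5). The function $\operatorname{tr}X(t)^j$ is a polynomial in $t$ of degree at most $jk$, and it is bounded by $n\mu^j$ on $[-1,1]$.

Bernstein's growth inequality states that a polynomial of degree $m$ bounded by $1$ on $[-1,1]$ has modulus at most $(|z|+\sqrt{1+|z|^2})^m\le e^{m|z|}$ at $z$. Hence

$$|\operatorname{tr}X(z)^j|\le n\big(\mu e^{k|z|}\big)^j\qquad\text{for all }j.$$

The spectral radius of $X(z)$ equals $\limsup_j|\operatorname{tr}X(z)^j|^{1/j}$, and $X(z)$ has the eigenvalue $\pi(0)=1$. Therefore $\mu\ge e^{-k|z|}$, which is (2.5).

For positive definite $\mathcal P$, compare (2.5) with (2.4) and let the degree tend to infinity. This gives

$$\frac1\kappa\le\frac12\log\frac{\kappa+1}{\kappa-1}\le\frac{C\beta^{1/4}}\rho.$$

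For $\beta>\beta_0$, and in the full case, $\kappa\ge1$ is enough. The upper bound was proved in Section 3.2. ∎

A Krylov method adapts its polynomial to $K$, and on one cube it may profit from the low rank of $E$. The rotation argument of Nemirovski and Yudin [9] removes this advantage when the domain has many components. For general matrix-vector lower bounds, including randomized ones, see [4] and the recent paper [5].

**Proposition 5.2.** *Fix $\beta$, $\rho$, $N$ and $h$ as in Lemma 5.1. There is a desired state $\bar y$ with the following property. Pose the problem on $m$ disjoint copies of $\Omega$, with reference matrix $I_m\otimes K_0$, and with desired state $\bar y$ on the first copy and zero on the others. Consider deterministic algorithms that know everything except $K$ and use $k$ products with $\mathcal A(K)$. Let $\varepsilon_k$ be the infimum of the errors, in the norm $\|\cdot\|$, that such algorithms can guarantee for all $m$ and all $K\in\mathcal E_\rho$. Then*

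$$\exp\Big(-\frac{C\beta^{1/4}}\rho\Big)\le\limsup_{k\to\infty}\varepsilon_k^{1/k}\le\exp\Big(-\frac c{1+\rho\beta^{-1/4}}\Big).$$

*Proof.* For the upper bound, use MINRES with the preconditioner of Section 3.2. It is the same on each copy, so the norm equivalences do not depend on $m$.

For the lower bound, let $(y,u,p)$ be a nonzero null vector of $\mathcal A(K_0+zE)$. Since $\rho|z|<1$, the matrix $\mathcal K_0+zE$ is invertible. Thus $Qy=0$ would force $p=u=y=0$, and so $Qy\ne0$. Choose a real $\bar y$ with $\bar y^TQy\ne0$. By symmetry, $g=(Q\bar y,0,0)$ is then not in the range of $\mathcal A(K_0+zE)$.

Expand in Chebyshev polynomials of the second kind:

$$\mathcal A(K_0+tE)^{-1}g=\sum_{j\ge0}U_j(t)\,x_j,\qquad-1\le t\le1.$$

The left side is analytic near $[-1,1]$, so the $x_j$ decay geometrically. It has a pole at $z$, so $\limsup_j\|x_j\|^{1/j}\ge e^{-|z|}$.

Take orthonormal vectors $w_0,\dots,w_J\in\mathbb R^m$, where $w_0$ is the first coordinate vector, and put

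$$Y=\tfrac12\sum_{j<J}(w_jw_{j+1}^T+w_{j+1}w_j^T),\qquad K=I_m\otimes K_0+Y\otimes E.$$

Then $\|Y\|\le1$, so $K\in\mathcal E_\rho$. Also $U_j(Y)w_0=w_j$ for $j\le J$. The solution is therefore $\sum_{j\le J}w_j\otimes x_j$, up to a term that tends to zero as $J\to\infty$.

Regard each query and the output as a list of $n$ vectors in $\mathbb R^m$. For $1\le j\le k$, choose $w_j$ after the $j$th query is made, orthogonal to all the vectors in the first $j$ queries. Choose the remaining $w_j$ orthogonal to all queries and to the output. This is possible for large $m$. It is also consistent, because the answer to the $j$th query then involves only $w_0,\dots,w_j$.

The output has no component along $w_{k+1}$. Letting $J\to\infty$ gives $\varepsilon_k\ge\|x_{k+1}\|$. ∎

## 6. Conclusions

We determined, up to constants, the best eigenvalue bounds that a diagonal filling of the singular block allows when the time-evolutions are inexact. In our worst-case model, such a preconditioner can be robust precisely when the solver error satisfies $\rho\lesssim\Theta^{-1/2}$, with $\Theta$ as in Theorem 2.1.

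For $J_2$ on a subdomain and fixed $\rho$, the simple Schur complement approximation of [13] already attains the optimal order $\beta^{-1/2}$ in this class, once the filling is taken to be $\beta$. For $J_1$ with fixed $\beta$ and $\rho$, a constant filling costs a factor of order $\sqrt N$. Grading reduces the optimum to $\sqrt{\log N}$, and no diagonal filling removes this factor. If the solver is known only to be spectrally equivalent, the order $\rho\beta^{-1/4}$ for $J_2$ on a subdomain cannot be improved by any preconditioner.

The subset lower bounds use nonlocal errors of rank two, which both accuracy assumptions allow. They do not rule out better results from an analysis that uses the locality of a particular multigrid cycle. Sharp iteration counts for adaptive methods on a single fixed cube also remain open.
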